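# How Far Beyond the Shelf Can Demand Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the demand hidden by stock-outs can be recovered when the demand distribution is unknown. We use the latent variable model of Amjad and Shah, but let the Poisson rate of every store and period be random, with an arbitrary law. We find a sharp threshold, which we call the *horizon*. With stock $C$ and $n$ reporting stores per period, the demand distribution can be estimated up to an explicit level $K^*>C$. Beyond that level, no estimator improves on guessing in the worst case. The horizon is $C+(2/\pi+o(1))\sqrt{C\log n}$ when $\log C\ll\log n\ll C$, and equals $2C$ for all $n\ge 9^C$. Elliptic integrals give it in between. We also determine the asymptotic minimax error for mean demand, the asymptotic minimax newsvendor regret and, for low-rank panels, the exact error exponent between the stock and the horizon.

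**Key words:** censored demand; Poisson mixtures; singular value thresholding; minimax estimation

## 1 INTRODUCTION

### 1.1 Background

A grocery chain stocks twenty bags of ice at each store every morning. A store that sells twelve has observed its demand. A store that sells twenty has not, and the chain would like to know what it would have sold with twenty-five, or with forty. Each store and day yields a single number, and some of these numbers are never reported.

The literature offers two opposite answers. Amjad and Shah [3] take demand to be exactly Poisson, with a rate determined by latent features of the store and the period. They conclude that one unit on the shelf is enough to recover the rate. They also note that a misspecified distribution causes an error, which they do not quantify. At the other extreme, if the demand law is arbitrary, its shape above the stock level cannot be learned at all [5, 13].

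A natural model lies between the two. Customers arrive independently, but at a rate disturbed by weather, local events and other unrecorded causes. Demand is then Poisson with a *random* rate, whose law the retailer does not know. We determine how far past the shelf the retailer can see in this model.

### 1.2 Setup and Contributions

There are $N$ stores and $T\ge N$ periods, with latent features $\theta_i$ and $\rho_j$. Independently for each cell, a rate $R_{ij}$ is drawn from an unknown law $G(\theta_i,\rho_j)$, and demand is $Y_{ij}\sim\mathrm{Poisson}(R_{ij})$. Sales are $X_{ij}=\min(Y_{ij},C)$. Each entry is reported independently with probability $p$, and we write $n=Np$. The targets are
$$Q_k=[\mathbb P(Y_{ij}=k)],\qquad \Lambda=[\mathbb E Y_{ij}].$$

In [3], every $G(\theta,\rho)$ is a point mass. That model is motivated by the Aldous–Hoover representation of exchangeable arrays [2], which also contains a random variable for each cell. We restore that variable.

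Our main result is an explicit horizon $K^*\in(C,2C]$ with three properties.

1. **All or nothing.** Below $K^*$, a polynomial-time algorithm estimates the demand distribution with vanishing error. Above $K^*$, every estimator of the distribution function has worst-case mean squared error at least $1/4-o(1)$, the error of always answering $1/2$.
2. **The exact exponent.** For $C<k<K^*$ and panels of bounded rank, we find the minimax error for $Q_k$ up to a power of $C$.
3. **Mean demand and ordering.** If rates are at most $\lambda^*$, the minimax root mean squared error for $\Lambda$ is $\frac12(\lambda^*-K^*)_+$. The minimax newsvendor regret at critical ratio $\alpha$ is $\alpha(1-\alpha)(\lambda^*-K^*)_+$. Both formulas hold up to $o(K^*-C)$.

The proofs start from one observation. At rate $\lambda$, the expectation of any function of sales is a constant plus $e^{-\lambda}P(\lambda)$, for a polynomial $P$. Censoring limits the degree of $P$, and noise limits its coefficients. We construct one subharmonic function that accounts for both limits. It yields the estimator as well as the indistinguishable alternatives.

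### 1.3 Notations

Let $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$. For an estimate of an $N\times T$ matrix, $MSE(\hat Q)=\mathbb E\|\hat Q-Q\|_F^2/(NT)$, and $RMSE$ is its square root. A signed measure $\varsigma$ has total variation norm $\|\varsigma\|$ and negative part $\varsigma^-$. The imaginary unit is $\mathrm i$. The letter $c$ denotes a positive constant that may change between occurrences. Constants may depend on the fixed parameters $\varepsilon,d,L,r,\alpha$ introduced below.

### 1.4 Organization

Section 2 reviews earlier work and Section 3 gives the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 discusses their limits.

## 2 RELATED WORK

Three lines of research bear on the problem.

### 2.1 Censored demand estimation

Parametric methods extrapolate past the stock through an assumed family, such as the Poisson [3] or the negative binomial [1]. Our model contains both.

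For unrestricted demand, Bu, Simchi-Levi and Wang [5] and Hssaine and Sinclair [13] identify the largest historical stock as the boundary of what is observable. The latter compute the resulting minimax newsvendor regret. Recent work gives exact finite-sample analyses [15], multistage limits [19] and partial identification results [7]. We show that conditionally Poisson arrivals move the boundary from $C$ to $K^*$, and no further.

### 2.2 Matrix estimation

The algorithm of [3] denoises sales by singular value thresholding [6] and then corrects for censoring. We perform these steps in the opposite order. Our analysis of thresholding is standard, and its exponent $2/(d+2)$ is that of Xu [21].

### 2.3 Poisson mixtures and weighted polynomials

Extrapolating Poisson mixtures goes back to the unseen species problem [11, 9, 17]. Linear programming was used there by Efron and Thisted [9]. The duality between linear estimators and two-point lower bounds is developed by Donoho and Liu [8] and by Polyanskiy and Wu [18], and our first step follows them. That theory expresses a risk as the value of an optimization problem. Our task is to evaluate it under censoring.

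Klaassen and Mnatsakanov [14] estimate Poisson mixing laws, including under right censoring. With a fixed finite stock the mixing law is not identified. To our knowledge, the threshold found here has not appeared in this literature.

It is classical that a polynomial of degree $C$ with weight $e^{-\lambda}$ attains its maximum modulus in $[0,2C]$ [16, 20]. This fact underlies the noiseless end of our result. After the substitution $z=\zeta^2$, our potential problem takes the form of the two-phase logarithmic gas of García del Molino, Pakdaman, Touboul and Wainrib [10]. We derive the properties we need directly, by the classical hodograph method for free boundaries.

## 3 ALGORITHM

We take $p$ and $C$ as known. Steps 1 and 2 are run for each level $k\le 2C$ of interest.

**Step 1. Obtaining weights.** Minimize $\eta$ over real $w(0),\dots,w(C-1),\eta$, subject to
$$|w(y)|\le\eta\sqrt n,\qquad \Big|\sum_{y<C}w(y)\pi_y(\lambda)-\pi_k(\lambda)\Big|\le\eta\quad\text{for }\lambda=0,\tfrac1n,\dots,\tfrac{\lceil n^2\rceil}n .$$
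This is a finite linear program. Call its value $\eta_k$, and set $w(C)=0$.

**Step 2. Obtaining $\hat Q_k$.**

1. Let $Z_{ij}=w(X_{ij})/p$ if the entry is reported, and $Z_{ij}=0$ otherwise.
2. Replace each singular value $s$ of $Z$ by $(s-\tau)_+$. Here $\tau=c_0\eta_k\sqrt{NT}$, with $c_0$ a large universal constant.
3. Clip the entries to $[0,1]$, and call the result $\hat Q_k=[\hat q_{ij}(k)]$.

**Step 3. Obtaining $\hat\Lambda$ and orders.** Given an integer $K\le 2C$ and a bound $\lambda^*$ on the rates, put $\varrho=\mathbb E(\mathrm{Poisson}(\lambda^*)-K)_+$ and
$$\hat\Lambda_{ij}=K-\sum_{k<K}(K-k)\hat q_{ij}(k)+\varrho/2 .$$
Order the least $k<K$ with $\sum_{y\le k}\hat q_{ij}(y)\ge\alpha$. If there is none, order $K+\alpha(\lambda^*-K)_+$.

## 4 MAIN RESULT

### 4.1 Operating assumptions

The features are arbitrary points of $[0,1]^d$. The law of demand is $LC$-Lipschitz in $(\theta,\rho)$ in total variation distance, for a fixed $L\ge1$. The rate laws on $[0,\infty)$ are otherwise unrestricted. Minimax statements refer to this class.

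We consider any sequence of problems with
$$C\to\infty,\qquad \log C=o(\log n),\qquad n\ge\log N .$$
All bounds are asserted sufficiently far along the sequence.

*The horizon.* For $0<A\le B$, let $\nu$ be the arcsine law on $[A,B]$. This is the law of $A\cos^2\vartheta+B\sin^2\vartheta$ for uniform $\vartheta$. Given $A\in(0,1/3]$, determine $B$ by
$$\int\sqrt{1+1/v}\;d\nu(v)=2. \tag{1}$$
The left side is at least $2$ at $B=A$ and decreases strictly to $1$. So $B$ is unique and continuous in $A$. The integral diverges at $A=0$, so $B\to\infty$ as $A\to0$.

For complex $\sigma\notin[-B,-A]$, let $S(\sigma)=\sqrt{(\sigma+A)(\sigma+B)}$, with $S\sim\sigma$ at infinity. Define
$$g(\sigma)=S(\sigma)\int\frac{\sqrt{1+1/v}}{\sigma+v}\,d\nu(v),\qquad z(\sigma)=\sigma g(\sigma)^2,\qquad a=z(1),$$
$$m=2+2(A+B)-2\int\sqrt{v^2+v}\,d\nu(v),\qquad \beta=2+2A-2\int_0^A\sqrt{\tfrac v{1+v}}\;g(-v)\,dv .$$
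We have $\int(\sigma+v)^{-1}d\nu=1/S(\sigma)$. For real $\sigma$, therefore, $g(\sigma)$ is a weighted average of the values $\sqrt{1+1/v}$ on $[A,B]$. Together with $v<\sqrt{v^2+v}<v+\frac12$, this gives
$$2\le\beta\le2+2A,\qquad A+B+1<m<A+B+2. \tag{2}$$

Thus the continuous function $2\beta/m$ tends to $0$ with $A$. At $A=1/3$ we have $B=1/3$, $g\equiv2$, $a=4$, $m=2$ and $\beta=\log9$.

If $n\ge9^C$, take $A=1/3$. Otherwise take the least $A$ with $2\beta/m=(\log n)/C$. Define
$$\ell=C/m,\qquad K^*=\ell a,\qquad \Delta=K^*-C.$$
By construction, $e^{\ell\beta}=\min(\sqrt n,3^C)$.

*The exponent.* We will see that $z$ increases on $[0,\infty)$. For $x=z(\sigma)\ge a$ and $m<\kappa<a$, let
$$U(x)=x-4\int_1^\sigma\sqrt{u-1}\;d\sqrt{z(u)},\qquad I(\kappa)=\sup_{x\ge a}\Big[U(x)-\kappa\log\frac{ex}\kappa\Big]. \tag{3}$$

### 4.2 Statement of main result

Fix $\varepsilon\in(0,1/2)$. We first locate the horizon and then bound the error of each step.

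**Lemma 4.1.** *We have $C<K^*\le2C$, $\ell\asymp\min(C,\log n)$ and $\Delta\asymp\sqrt{C\ell}$. If $n\ge9^C$, then $K^*=2C$. If $\log n=o(C)$, then $\Delta\sim\frac2\pi\sqrt{C\log n}$.*

In particular $\log C=o(\ell)$, so a factor $e^{-c\ell}$ absorbs any fixed power of $C$. Also $\sqrt C=o(\Delta)$.

**Lemma 4.2 (Step 1).** *If $k\le K^*-\varepsilon\Delta$, then $\eta_k\le e^{-c\ell}$. If also $k\ge C+\varepsilon\Delta$, then $\eta_k\le C^{O(1)}e^{-\ell I(k/\ell)}$.*

**Lemma 4.3 (Step 2).** *Let $\bar\eta=\eta_k+1/n$. Then $RMSE(\hat Q_k)=O(C\bar\eta^{\,2/(d+2)})$. If $Q_k$ has rank at most $r$, then $RMSE(\hat Q_k)=O(\sqrt r\,\bar\eta)$.*

These bounds have matching converses.

**Theorem 4.4 (The horizon).**

*(a) For $k\le K^*-\varepsilon\Delta$, the algorithm estimates both $Q_k$ and $[\mathbb P(Y_{ij}\le k)]$ with MSE at most $e^{-c\ell}$.*

*(b) For $k\ge K^*+\varepsilon\Delta$, every estimator of $[\mathbb P(Y_{ij}\le k)]$ has worst-case MSE at least $1/4-o(1)$. This holds even if all stores are known to be identical.*

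**Theorem 4.5 (The rate).** *Let $C+\varepsilon\Delta\le k\le K^*-\varepsilon\Delta$, and restrict to models in which $Q_k$ has rank at most a fixed $r\ge1$. Up to factors $C^{\pm O(1)}$, the minimax RMSE for $Q_k$ equals*
$$e^{-\ell I(k/\ell)},$$
*and the algorithm attains it. If $\log n=o(C)$ and $k=C+(\xi+o(1))\sqrt{C\log n}$ with $0<\xi<2/\pi$, this rate is $n^{-\gamma+o(1)}$, where*
$$\gamma=\frac{\arctan t}\pi-\frac{\xi t}2\qquad\text{and } t>0\text{ solves}\qquad \xi=\frac2\pi\big(1-t\operatorname{arccot}t\big).$$

For fixed $\alpha\in(0,1)$, ordering $x$ in cell $(i,j)$ costs $\mathbb E[\alpha(Y_{ij}-x)_++(1-\alpha)(x-Y_{ij})_+]$. The *regret* of an ordering rule is the expected excess of this function over its minimum, averaged over cells.

**Theorem 4.6 (Mean demand and orders).** *Restrict to rate laws on $[0,\lambda^*]$, where $\lambda^*\le LC$ is known. Then*
$$\text{minimax } RMSE(\hat\Lambda)=\tfrac12(\lambda^*-K^*)_++o(\Delta),$$
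$$\text{minimax regret}=\alpha(1-\alpha)(\lambda^*-K^*)_++o(\Delta).$$
*If $\lambda^*\le K^*-2\varepsilon\Delta$, the algorithm with $K=\lfloor K^*-\varepsilon\Delta\rfloor$ has $MSE(\hat\Lambda)\le e^{-c\ell}$.*

### 4.3 Implications

*The cost of an unknown rate law.* With exactly Poisson demand, one unit of stock and enough stores reveal any fixed rate. With an unknown rate law, the stock must be at least about half the peak rate, however many stores there are. Any fixed fraction above one half suffices once $n\ge9^C$.

*The cost of assuming Poisson.* Suppose the rate is $0$ or $3C/2$ with equal probability. Expected sales are about $C/2$, and inverting the Poisson formula returns about $C/2$. True mean demand is $3C/4$. For $n\ge9^C$, our estimator recovers it with exponentially small error.

*The value of more stores.* For $\sqrt{C\log C}\ll x\ll C$, the number of reports per period needed to see $x$ units past the shelf is $\exp\{(\pi^2/4+o(1))x^2/C\}$.

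*Varying stock.* The upper bounds hold whenever all stocks are at least $C$, even if they are adaptive or unrecorded, since we can truncate sales at $C$. The lower bounds hold whenever stocks are at most $C$ and are chosen from past reports and independent randomness. Such data can be simulated from ours.

## 5 PROVING THE RESULT

We measure rates in units of $\ell$. Put $F_y(z)=(\ell z)^y/y!$, so that $|F_y(z)|=e^{\ell|z|}\pi_y(\ell|z|)$. For $y\ge1$, Stirling's bounds give $1/(3\sqrt y)\le\pi_y(y)\le1$. With $\kappa=k/\ell$,
$$F_k(z)=\pi_k(k)\,(ez/\kappa)^{k}. \tag{4}$$

### 5.1 Preliminaries

#### 5.1.1 A conformal map

Let $\psi(\sigma)=\sqrt{1-1/\sigma}$, with the principal branch. It is analytic off $[0,1]$.

**Lemma 5.1.** *Let $A<1/3$. Then $z(\sigma)$ maps $\mathbb C\setminus[-B,-A]$ conformally onto the complement of a closed, smoothly bounded Jordan domain $D$. The set $D$ meets $\mathbb R$ in $[-1-B,-1-A]$ and is at distance at least $1$ from $[0,\infty)$. On both sides of the cut, $\operatorname{Re}g=\psi$. Everywhere, $\operatorname{Re}g\ge1$.*

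*Proof.* Write $g=\psi+SJ$, where
$$J(\sigma)=\int\frac{\psi(-v)-\psi(\sigma)}{\sigma+v}\,d\nu(v).$$
The function $J$ is analytic across the cut. It is negative there, because $\psi(-v)$ has negative derivative in $v$.

For $u\in[A,B]$, put $f(u)=-\sqrt{u(u-A)(B-u)}\,J(-u)$. Then
$$\sqrt u\,g(-u\pm\mathrm i0)=\sqrt{1+u}\mp\mathrm if(u),\qquad z(-u\pm\mathrm i0)=-\big(\sqrt{1+u}\mp\mathrm if(u)\big)^2 .$$
This proves $\operatorname{Re}g=\psi$ on the cut. The minimum principle gives $\operatorname{Re}g\ge1$.

The function $f^2$ is analytic, positive on $(A,B)$, and has simple zeros at the endpoints. So the points $\sqrt{1+u}\mp\mathrm if(u)$ trace a smooth Jordan curve with real part greater than $1$. The map $\zeta\mapsto-\zeta^2$ is injective in that half-plane, and $|\zeta^2+x|\ge(\operatorname{Re}\zeta)^2$ for $x\ge0$. Hence the boundary values of $z$ trace a smooth Jordan curve $\Gamma$ at distance at least $1$ from $[0,\infty)$.

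Traverse the cut counterclockwise. Its image runs from $-1-A$ to $-1-B$ through the upper half-plane and returns through the lower one. Thus $\Gamma$ is also traversed counterclockwise.

By (1), $z\sim4\sigma$ at infinity. The argument principle shows that $z$ takes each value $z_0\notin\Gamma$ exactly $1-\operatorname{wind}(\Gamma,z_0)$ times. It takes no value on $\Gamma$, since it is an open map. ∎

For $A=1/3$, set $D=\{-4/3\}$. Then $z=4\sigma$, and the statements below about $\Gamma$ are not needed.

In all cases $z(\sigma)$ commutes with conjugation, preserves the upper half-plane, and increases on each real interval of its domain. In particular it maps $[0,1]$ onto $[0,a]$.

#### 5.1.2 The potential

On $\Omega=\mathbb C\setminus(D\cup[0,a])$, define
$$\Phi(z(\sigma))=1-\frac{2\psi(\sigma)}{g(\sigma)},\qquad \mathcal U(z)=a+\int_a^z\Phi .$$
By conjugation symmetry, the periods of $\mathcal U$ are imaginary. So $U=\operatorname{Re}\mathcal U$ is single-valued and harmonic. For $\sigma>1$,
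$$\sqrt z\,\Phi=\sqrt z-2\sqrt{\sigma-1}, \tag{5}$$
and therefore $U$ agrees with (3).

**Lemma 5.2.** *The function $U$ extends to a continuous subharmonic function on $\mathbb C$ with the following properties.*

1. *$U=m\log|z|+O(1)$ as $z\to\infty$, and $|\nabla U|\le3+2|z|^{-1/2}$ off $[0,a]$.*
2. *$U(x)=x$ on $[0,a]$, $U(x)<x$ for $x>a$, and $U=\beta+|z|$ on $D$.*
3. *On each circle about $0$, $U$ is a nondecreasing function of $|\arg z|$. On $(a,\infty)$, the function $x\Phi(x)$ has negative derivative and decreases from $a$ to $m$.*
4. *$U\le\beta+|z|$ everywhere, and $D\subset\{|z|<m\}$. For $|z|\ge\kappa\ge m$,*
$$U(z)\le\beta+\kappa\log(e|z|/\kappa). \tag{6}$$

*Proof.* At infinity, $g=2+(m/2-1)/\sigma+O(\sigma^{-2})$. Hence $\Phi=m/z+O(z^{-2})$. Since $|g|\ge1$, we also have $|\psi/g|^2=|\sigma-1|/|z|\le1+1/|z|$. This proves (1) on $\Omega$.

On the upper and lower sides of $(0,a)$,
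$$\Phi=1\mp2\mathrm i\sqrt{1/\sigma-1}\,/g .$$
So $U(x)=x$ there, and the vertical derivative of $U$ has a positive jump. On $(a,\infty)$ we have $\Phi<1$.

On $\Gamma$, the identity $g+\bar g=2\psi$ gives $\Phi=-\bar g/g=\bar z/|z|$. Thus $U$ and $|z|$ have the same gradient on $\Gamma$, and $U-|z|$ is constant there.

To find the constant, move along the negative axis:
$$\frac d{dx}\big(U(-x)-x\big)=2(\psi/g-1).$$
By the averaging property of $g$, this is positive for $0<x<1+A$ and negative for $x>1+B$. Substitute $x=u^2$ with $u=\sqrt v\,g(-v)$, and integrate by parts. The constant is
$$4\int_0^{\sqrt{1+A}}(\sqrt{1+v}-u)\,du=2+2A-2\int_0^A\frac{u\,dv}{\sqrt{1+v}}=\beta .$$

Set $U=\beta+|z|$ on $D$. The extension is $C^1$ across $\Gamma$. Its distributional Laplacian consists of the density $1/|z|$ on $D$ and the positive jump on $(0,a)$. The gradient bound excludes point masses at $0$ and $a$. So $U$ is subharmonic, and (1) and (2) hold.

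Next, $\operatorname{Im}(z\Phi)$ is bounded and harmonic on the upper half of $\Omega$. Its boundary values are negative on $(0,a)$ and zero elsewhere, so it is negative inside. The angular derivative of $U$ is $-\operatorname{Im}(z\Phi)$ on $\Omega$ and zero on $D$. This proves the first claim of (3). Hopf's lemma and the Cauchy–Riemann equations give $(x\Phi)'<0$ on $(a,\infty)$, which proves the second.

Finally, $U(z)\le U(-|z|)\le\beta+|z|$. The last inequality is strict for $|z|>1+B$, so $D\subset\{|z|\le 1+B\}\subset\{|z|<m\}$. The function $U-\kappa\log|z|$ is subharmonic and bounded above on $|z|>\kappa$. The maximum principle gives (6). ∎

#### 5.1.3 Uniformity in the parameters

For $\sigma\notin(-\infty,0]$, let $\omega_A(\sigma)=\sqrt\sigma\,g(\sigma)-\sqrt m$.

**Lemma 5.3.** *As $A\to0$, $\omega_A$ converges locally uniformly to an analytic function $\omega_0$ satisfying*
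$$\omega_0(1+t^2)=\tfrac2\pi(1+t\arctan t),\qquad t\ge0 .$$

*Proof.* By equation (1), $d\mu=(\sqrt{1+1/v}-1)\,d\nu$ is a probability measure. Its density with respect to $\nu$ is at most $1/(2v)$, and $\int v^{-1}d\nu=(AB)^{-1/2}$. Hence $AB\le1/4$. From $g=1+S\int(\sigma+v)^{-1}d\mu$ we obtain
$$\sqrt\sigma\,g=\sqrt\sigma+\sqrt{1+A/\sigma}\,\sqrt{1+\sigma/B}\,\Big(\sqrt B-\sqrt B\int\frac{v\,d\mu}{\sigma+v}\Big).$$
The prefactor is $1+O(1/B)$ on compact sets, and $\sqrt m-\sqrt B\to0$ by equation (2). Moreover,
$$\sqrt B\int\frac{v\,d\mu}{\sigma+v}=\frac1\pi\int_A^B\frac{(\sqrt{v^2+v}-v)\,dv}{(\sigma+v)\sqrt{(v-A)(1-v/B)}}\longrightarrow\frac1\pi\int_0^\infty\frac{\sqrt{1+v}-\sqrt v}{\sigma+v}\,dv .$$
Indeed, the range $v>B/2$ contributes $O(B^{-1/2})$. On the rest, the substitution $v=A+u$ gives an integrand of order at most $u^{-1/2}(1+u)^{-1}$, so dominated convergence applies.

At $\sigma=1+t^2$, the last integral equals $\pi\sqrt\sigma-2-2t\arctan t$. ∎

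Thus $\omega_A$ depends continuously on $A$ in the compact interval $[0,1/3]$. Since $a>m$ by Lemma 5.2(3),
$$\sqrt a-\sqrt m=\omega_A(1)\asymp1,\qquad \omega_0(1)=2/\pi. \tag{7}$$
Consequently, a margin $\varepsilon\Delta$ from $C$ or $K^*$ is a margin of at least $c$ in the coordinate $\sqrt{\lambda/\ell}$. Formula (3) and the equicontinuity of the $\omega_A$ at $\sigma=1$ then give
$$x-U(x)\ge c\qquad\text{whenever }\ell x\ge K^*+\varepsilon\Delta. \tag{8}$$

#### 5.1.4 Signed measures that sales cannot detect

Let $2\pi\mathrm i\,m_D$ be the period of $\mathcal U$ around $D$. Choose $s\in[0,1)$ with $\ell m_D+s\in\mathbb Z$, and set
$$\Theta(z)=\frac1{\sqrt{z(z-a)}}\Big(\frac z{z+1+A}\Big)^s,\qquad \Psi=\Theta\,e^{-\ell\mathcal U}.$$
We take both positive on $(a,\infty)$. Because $\ell m=C$ is an integer, $\Psi$ is single-valued on $\Omega$. It is $O(z^{-C-1})$ at infinity.

**Lemma 5.4.** *Let $x>a$. Let $h$ be analytic near $\{|z|\le x\}$, real on the real axis, and bounded by $1$ on $\{|z|\le a\}$. There is a real signed measure $\varsigma$ on $[0,K^*]$ with $\|\varsigma\|\le1$ such that, for all integers $y\ge0$,*
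$$\Big|\frac1{2\pi\mathrm i}\oint_{|z|=x}F_y\,h\,\Psi\,dz-\int\pi_y\,d\varsigma\Big|\le\frac{C^{O(1)}}{\sqrt n}\max_{\lambda\le C+3}\pi_y(\lambda).$$

*Proof.* Deform the circle into the two sides of $[0,a]$ and a cycle around $D$.

For $u\in(0,a)$ we have $|\Psi(u\pm\mathrm i0)|\le e^{-\ell u}/\sqrt{u(a-u)}$. The two sides therefore contribute $\int\pi_y\,d\varsigma$, for a measure of norm at most $1$ that does not depend on $y$. This measure is real by conjugation symmetry.

If $A=1/3$, then $s=0$ and $\Psi$ is analytic at $D$, so there is no other contribution.

Otherwise $e^{\ell\beta}=\sqrt n$. Take the union of the grid squares of side $1/\ell$ that come within $1/\ell$ of $D$, and use its boundary as the cycle. The cycle has length $C^{O(1)}$ and lies at distance between $1/\ell$ and $3/\ell$ from $D$. On it,
$$\ell|z|\le C+3,\qquad|\Theta|\le C^{O(1)},\qquad \ell U\ge\ell\beta+\ell|z|-O(1).$$
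These bounds give the stated error. ∎

**Lemma 5.5.** *Let $C+\varepsilon\Delta\le k\le K^*-\varepsilon\Delta$ and $\kappa=k/\ell$. The supremum in (3) is attained at a point $x_*>a$ with $x_*=O(m)$, and*
$$\Big|\oint_{|z|=x_*}F_k\Psi\,dz\Big|\ge C^{-O(1)}e^{-\ell I(\kappa)} .$$

*Proof.* By Lemma 5.2(3), the maximizer is the unique solution of $x\Phi(x)=\kappa$.

Put $\xi=\sqrt\kappa-\sqrt m$, and use the coordinate $\omega=\sqrt z-\sqrt m$. Let $H(\omega)=\kappa\log(ez/\kappa)-\mathcal U(z)$. By (5),
$$H'(\omega)=\frac{2(\kappa-z\Phi)}{\sqrt z}=4t-2(\omega-\xi)\big(1+\sqrt{\kappa/z}\big),\qquad t=\sqrt{\omega_A^{-1}(\omega)-1}.$$

By compactness, it suffices to treat subsequences along which $A\to A_\infty\in[0,1/3]$ and $\xi\to\xi_\infty\in(0,\omega_{A_\infty}(1))$. By Lemma 5.3, $H'$ then converges locally uniformly in a complex neighborhood of $(\omega_{A_\infty}(1),\infty)$.

The limit has a zero with positive derivative on this interval. For $A_\infty>0$, this is Lemma 5.2(3). For $A_\infty=0$, the limit is
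$$4(t-\omega+\xi_\infty)=4\big[\xi_\infty-\tfrac2\pi(1-t\operatorname{arccot}t)\big], \tag{9}$$
and $t\operatorname{arccot}t$ rises from $0$ to $1$ with positive derivative.

Write $\zeta_*=\sqrt{x_*}$ and $\omega_*=\zeta_*-\sqrt m$. It follows that $\zeta_*-\sqrt a\asymp1$ and $H''(\omega_*)\asymp1$, and that $H'''$ is bounded on a fixed disc about $\omega_*$.

Parametrize the circle by $\sqrt z=\zeta_*e^{\mathrm iu/\zeta_*}$. For $|u|$ below a small constant $u_0$,
$$H=-I(\kappa)-\tfrac12H''(\omega_*)u^2+O(|u|^3),\qquad z\Theta(z)=x_*\Theta(x_*)(1+O(u)).$$
By Lemma 5.2(3), $\operatorname{Re}H$ is nonincreasing in $|u|$. The part $|u|>u_0$ therefore contributes at most $C^{O(1)}e^{-\ell I(\kappa)-c\ell}$. By (4) and Laplace's method, the integral has modulus
$$(1+o(1))\;2\zeta_*\,\Theta(x_*)\,\pi_k(k)\sqrt{\frac{2\pi}{\ell H''(\omega_*)}}\;e^{-\ell I(\kappa)} .$$
The prefactor is at least $C^{-O(1)}$. ∎

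#### 5.1.5 Reduction to two rate laws

**Lemma 5.6.** *Let rate laws $G_0,G_1$ satisfy*
$$G_0,G_1\ge\gamma_0\sum_{y=0}^C\delta_y,\qquad \sum_{y<C}\Big|\int\pi_y\,d(G_0-G_1)\Big|\le\gamma_1 .$$
*Let $\mathcal L_b(x)\ge0$ be the loss of action $x$ in a cell with law $G_b$. Suppose that for some $q\in(0,1)$, $q\mathcal L_0(x)+(1-q)\mathcal L_1(x)\ge V\ge 0$ for all $x$. Then every procedure has average risk at least*
$$V\Big(1-\sqrt{12\,n\sqrt C\,\gamma_1^2/\gamma_0}\Big)$$
*in some model with identical stores.*

*Proof.* Under either law, each sales value has probability at least $\gamma_0/(3\sqrt C)$. The two sales laws are within $2\gamma_1$ in $\ell^1$ distance. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $12\sqrt C\gamma_1^2/\gamma_0$. For the reports in one column, the Kullback–Leibler divergence is $n$ times as large. By Pinsker's inequality, the square root in the statement bounds the total variation distance between the two column laws.

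Let $G(\theta,\rho)=(1-\rho^{(1)})G_0+\rho^{(1)}G_1$, which is admissible. Draw the coordinates $\rho_j^{(1)}\in\{0,1\}$ independently, with probability $q$ of $0$. Only column $j$ carries information about $\rho_j$. Integrating the loss inequality against the common part of the two column laws bounds the Bayes risk of every cell. ∎

### 5.2 Key Enablers

We use two published results.

**Theorem 5.7** (Hörmander [12, Theorem 4.2.6], special case). *Let $\varphi$ be subharmonic on $\mathbb C$ and let $f$ be locally square integrable. If the right side below is finite, then $\bar\partial v=f$ has a solution with*
$$\int\frac{|v|^2e^{-\varphi}}{1+|z|^2}\le\int|f|^2e^{-\varphi}(1+|z|^2).$$

**Theorem 5.8** (Bandeira and van Handel [4, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation). *Let $W$ be an $N\times T$ matrix with independent centered entries bounded by $M$. Suppose the variances in every row and column sum to at most $v^2$. For a universal $c_1$ and all $u\ge 0$,*
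$$\mathbb P(\|W\|_{\rm op}\ge5v+u)\le(N+T)\,e^{-u^2/(c_1M^2)} .$$

### 5.3 Proof of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* The orders of $\ell$ and of $\Delta=\ell\,\omega_A(1)(\sqrt a+\sqrt m)$ follow from (2) and (7). If $\log n=o(C)$, then $m\to\infty$. Hence $A\to0$, $\beta\to2$ and $\ell\sim\frac14\log n$. This gives $\Delta\sim\frac4\pi\sqrt{C\ell}\sim\frac2\pi\sqrt{C\log n}$.

It remains to show $a\le2m$. Let $U_{1/3}$ be the potential for $A=1/3$. The function $\frac2mU(mz/2)-U_{1/3}(z)$ is subharmonic off $[0,4]$, bounded at infinity, and nonpositive on $[0,4]$. So it is nonpositive everywhere. At $z=2a/m$ this gives $U_{1/3}(2a/m)\ge2a/m$, which forces $2a/m\le4$. ∎

*Proof of Lemma 4.2.* For $k<C$, the indicator of $k$ is feasible with $\eta=n^{-1/2}\le e^{-2\ell}$. So let $k\ge C$ and $\kappa=k/\ell$. Fix $x\ge a$ with $x=O(m)$, and put
$$\phi=\exp\big\{\ell\,[\kappa\log(ex/\kappa)-U(x)]\big\}.$$
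We claim that $\eta_k\le C^{O(1)}\phi$. The choice $x=x_*$ then gives the second assertion. The choice $x=a$ gives the first, because $a-\kappa\log(ea/\kappa)\ge(\sqrt a-\sqrt\kappa)^2\ge c$.

*Construction.* Take a smooth radial cutoff $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2\ell$. Let it equal $1$ for $|z|\le x$ and $0$ for $|z|\ge x+1/\ell$. Since $U(z)\ge U(|z|)$, formula (4) and the gradient bound give
$$|F_k|e^{-\ell U}=O(\phi)\qquad\text{for }\big||z|-x\big|\le2/\ell. \tag{10}$$
Theorem 5.7 with $\varphi=2\ell U$ provides $v$ such that
$$\bar\partial v=F_k\bar\partial\chi,\qquad\int\frac{|v|^2e^{-2\ell U}}{1+|z|^2}\le C^{O(1)}\phi^2 .$$
The function $P=\chi F_k-v$ is entire. Near infinity, $P=-v$ and $\ell U-C\log|z|$ is bounded. So $|P|^2|z|^{-2C-2}$ is integrable there, and $P$ is a polynomial of degree less than $C$. Write $P=\sum_{y<C}w(y)F_y$.

*A pointwise bound.* On any disc of radius $\ell^{-2}$, the function $\ell U$ varies by $O(1)$. On such a disc about $z_0$, apply the mean value inequality to the analytic function
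$$P-\chi(z_0)F_k=(\chi-\chi(z_0))F_k-v .$$
The first term on the right either vanishes on the disc or is controlled by (10). We obtain, for all $z$,
$$|P(z)-\chi(z)F_k(z)|\le C^{O(1)}(1+|z|)\,\phi\,e^{\ell U(z)}. \tag{11}$$

*Bias.* For real $z\ge0$, (11) gives
$$e^{-\ell z}|P-F_k|\le(1-\chi)\pi_k(\ell z)+C^{O(1)}(1+z)\,\phi\,e^{-\ell(z-U(z))} .$$
The first term is at most $\pi_k(\ell x)\le\phi$, since $\pi_k$ decreases beyond $k$ and $U(x)\le x$. For the second, $U(z)\le z$ always, and $U(z)\le z/2$ for $z\ge20m$ by (6). The bias is therefore at most $C^{O(1)}\phi$ at every rate.

*Size of the weights.* By (6), $\phi\ge e^{-\ell\beta}$. Using $U\le\beta+|z|$ in (11), we get
$$|P(z)|\le C^{O(1)}\phi\sqrt n\,e^{\ell|z|}\qquad\text{for }|z|\le m .$$
Cauchy's estimate on $|z|=y/\ell$ gives $|w(y)|\le C^{O(1)}\phi\sqrt n/\pi_y(y)$ for $y\ge1$. Also $w(0)=P(0)$. The real parts of the weights are thus feasible with $\eta=C^{O(1)}\phi$. ∎

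*Proof of Lemma 4.3.* The bias $\sum_yw(y)\pi_y-\pi_k$ is $(2\|w\|_\infty+1)$-Lipschitz. For $\lambda\ge n$ it is at most $(\|w\|_\infty+1)/n$ in absolute value, by the Poisson tail bound. So it is at most $2\bar\eta$ at every rate, and every entry of $\mathbb EZ-Q_k$ is at most $2\bar\eta$ in absolute value.

Apply Theorem 5.8 to $W=Z-\mathbb EZ$, with $v=\eta_k\sqrt{NT}$ and $M=2\eta_k\sqrt n/p$. Our assumptions imply $Tp\ge\log T$. For large $c_0$,
$$\mathbb P(\|W\|_{\rm op}>\tau)\le2Te^{-2Tp}\le2e^{-n}.$$

Suppose $\|W\|_{\rm op}\le\tau$, and let $Q'$ have rank at most $r'$. Write $\mathcal S$ for the thresholding map. By Weyl's inequality, $\mathcal S(Q'+W)$ has rank at most $r'$. It is also within $2\tau$ of $Q'$ in operator norm. As a proximal map, $\mathcal S$ is nonexpansive in Frobenius norm. Hence
$$\|\mathcal S(Z)-Q'\|_F\le\|\mathbb EZ-Q'\|_F+2\tau\sqrt{2r'} .$$
Clipping does not increase the distance to $Q_k$, and it bounds the loss on the exceptional event. Therefore
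$$RMSE(\hat Q_k)=O\Big(\sqrt{r'}\,\bar\eta+\max_{i,j}|Q_k-Q'|_{ij}\Big).$$

In the low-rank case, take $Q'=Q_k$. In general, round each $\theta_i$ to a grid of $J^d$ points. This gives $r'\le J^d$ and entrywise error $O(C/J)$. Take $J=\lceil\bar\eta^{-2/(d+2)}\rceil$. ∎

### 5.4 Proof of Theorems 4.4–4.6

*Proof of Theorem 4.4.* Part (a) follows from Lemmas 4.2 and 4.3, summing over at most $2C$ levels.

For part (b) we prove a statement that will be used again.

**Claim.** *For any $\lambda_0,\lambda_1\ge K^*+\varepsilon\Delta$, there are laws $G_b$ on $[0,K^*]\cup\{\lambda_b\}$, $b=0,1$, with $G_b(\{\lambda_b\})\ge1-e^{-c\ell}$, for which Lemma 5.6 gives the bound $V(1-e^{-c\ell})$.*

Let $x=\lambda_b/\ell$. Apply Lemma 5.4 with $h(z)=(x-a)/(x-z)$, on a circle of radius between $a$ and $x$. For $y<C$, the function $F_y\Psi$ vanishes at infinity. By Cauchy's formula, the normalized contour integral equals
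$$\pi_y(\lambda_b)\cdot(x-a)\,\Theta(x)\,e^{\ell(x-U(x))} .$$
We have $(x-a)\Theta(x)\ge\frac13\sqrt{1-a/x}\ge C^{-O(1)}$. By (8), the factor multiplying $\pi_y(\lambda_b)$ is at least $e^{c\ell}$. Dividing by it gives signed measures $\varsigma_b$ on $[0,K^*]$ and a number $\delta=e^{-c\ell}$ with
$$\|\varsigma_b\|\le\delta,\qquad\sum_{y<C}\Big|\pi_y(\lambda_b)-\int\pi_y\,d\varsigma_b\Big|\le\frac\delta{\sqrt n}.$$
Define
$$\Sigma_b=\frac{\delta_{\lambda_b}-\varsigma_b}{1-\varsigma_b(\mathbb R)},\qquad\Xi=\Sigma_0^-+\Sigma_1^-+\delta\sum_{y=0}^C\delta_y,\qquad G_b=\frac{\Sigma_b+\Xi}{1+\|\Xi\|}.$$
The $G_b$ are probability measures, and $\|\Xi\|=O(C\delta)$. Lemma 5.6 applies with $\gamma_0=\delta/2$ and $\gamma_1=4\delta/\sqrt n$. The quantity under its square root is $O(\sqrt C\,\delta)$, which proves the claim.

Now use the claim with $\varepsilon/2$, taking $\lambda_0=K^*+\varepsilon\Delta/2$ and $\lambda_1=2k$. Since $\sqrt C=o(\Delta)$, the value of $\mathbb P(Y\le k)$ is $1-o(1)$ under $G_0$ and $o(1)$ under $G_1$. Squared loss with $q=1/2$ gives $V=1/4-o(1)$. ∎

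*Proof of Theorem 4.5.* The upper bound follows from Lemmas 4.2 and 4.3.

For the lower bound, apply Lemma 5.4 with $h=1$ and radius $x_*$. For $y<C$ the contour integral vanishes, because $F_y\Psi=O(z^{-2})$. Hence
$$\sum_{y<C}\Big|\int\pi_y\,d\varsigma\Big|\le\frac{C^{O(1)}}{\sqrt n}. \tag{12}$$
For $y=k$, the error term in Lemma 5.4 is at most $e^{-\ell\beta-c\ell}$, since $k\ge C+\varepsilon\Delta$. By (6), $I(\kappa)\le\beta$. Lemma 5.5 therefore gives
$$\Big|\int\pi_k\,d\varsigma\Big|\ge C^{-O(1)}e^{-\ell I(\kappa)}. \tag{13}$$

Replace $\varsigma$ by $\varsigma-\varsigma(\mathbb R)\delta_n$, which has total mass zero and norm at most $2$. Both (12) and (13) persist, because $\pi_y(n)\le1/n$ for $y\le2C$. Let $G_b$ be the normalization of
$$|\varsigma|+(-1)^bC^{-M}\varsigma+\sum_{y=0}^C\delta_y .$$
The normalizing constant is the same for both $b$ and is at most $C+3$. For a large constant $M$, (12) makes the square root in Lemma 5.6 at most $1/2$. By (13), the two values of $\mathbb P(Y=k)$ differ by at least $C^{-O(1)}e^{-\ell I(\kappa)}$. In the models of Lemma 5.6, $Q_k$ has rank at most one. This proves the lower bound.

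Finally, suppose $\log n=o(C)$. Then $A\to0$, $\ell\sim\frac14\log n$ and $\sqrt\kappa-\sqrt m\to\xi$. By (9), the saddle point converges to the stated $t$, and $\omega_*-\xi\to t$. Thus $x_*-\kappa\log(ex_*/\kappa)\to2t^2$. By (3) and Lemma 5.3,
$$x_*-U(x_*)\to4\int_0^tu\;d\omega_0(1+u^2)=\tfrac4\pi\big[(t^2-1)\arctan t+t\big].$$
Subtracting and using the equation for $t$ gives $I(\kappa)\to4\gamma$. Since $C=n^{o(1)}$, the rate is $n^{-\gamma+o(1)}$. ∎

*Proof of Theorem 4.6.* It suffices to prove both formulas up to $\varepsilon\Delta+O(\sqrt C)$ for every fixed $\varepsilon$.

*Upper bounds.* Take $K=\lfloor K^*-\varepsilon\Delta\rfloor$. For a given cell, let $E=\sum_{k<K}|\hat q(k)-\mathbb P(Y=k)|$. By Theorem 4.4(a), the average of $\mathbb E[E^2]$ over cells is at most $e^{-c\ell}$.

We have
$$\mathbb EY=K-\sum_{k<K}(K-k)\mathbb P(Y=k)+\mathbb E(Y-K)_+ .$$
The last term lies in $[0,\varrho]$, so the error of $\hat\Lambda_{ij}$ is at most $KE+\varrho/2$. In general $\varrho\le(\lambda^*-K)_++\sqrt{\lambda^*}$. If $\lambda^*\le K^*-2\varepsilon\Delta$, then Chernoff's bound and $\Delta^2/C\asymp\ell$ give $\varrho\le e^{-c\ell}$. This proves both upper bounds for $\Lambda$.

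The newsvendor cost has right derivative $\mathbb P(Y\le x)-\alpha\in[-\alpha,1-\alpha]$. By Chebyshev's inequality, it has a minimizer $x^*\le\lambda^*+O(\sqrt C)$. There are two cases.

- The order is some $k<K$. The derivative is at most $E$ to the left of $k$ and at least $-E$ to the right. The regret is $O(CE)$.
- The order is $K+\alpha(\lambda^*-K)_+$. The derivative is at most $E$ on $[0,K)$. If $x^*$ lies below the order, the regret is at most $KE+\alpha(1-\alpha)(\lambda^*-K)_+$. If it lies above, the regret is at most $\alpha(1-\alpha)(\lambda^*-K)_++O(\sqrt C)$.

*Lower bounds.* Put $\lambda_0=K^*+\varepsilon\Delta$ and $\lambda_1=\lambda^*$. There is nothing to prove unless $\lambda_1>\lambda_0$. In that case the laws in the Claim are supported on $[0,\lambda^*]$, and $\mathbb E|Y-\lambda_b|=O(\sqrt C)$ under $G_b$.

The two mean demands differ by $\lambda_1-\lambda_0+O(\sqrt C)$. Lemma 5.6 with squared loss and $q=1/2$ gives the bound for $\Lambda$.

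The regret of ordering $x$ is at least $(1-\alpha)(x-\lambda_0)-O(\sqrt C)$ under $G_0$, and at least $\alpha(\lambda_1-x)-O(\sqrt C)$ under $G_1$. With $q=\alpha$, their weighted sum is at least $\alpha(1-\alpha)(\lambda_1-\lambda_0)-O(\sqrt C)$ for every $x$. Lemma 5.6 completes the proof. ∎

## 6 DISCUSSION

When customers arrive at an unknown random rate, a shelf of $C$ units reveals demand up to $K^*$ and, in the worst case, no further. The same threshold governs the demand distribution, mean demand and ordering decisions. Additional stores move it outward slowly, until it stops at twice the stock.

The results are asymptotic in both the stock and the number of stores, and we have not tested them on retail data. The horizon is sharp over the whole Lipschitz class. The exponent below the horizon is sharp for panels of bounded rank. For general Lipschitz panels, our bounds place the minimax RMSE between $e^{-\ell I}$ and its $2/(d+2)$ power, up to powers of $C$. Closing that gap remains open, as does the case of customers who buy several units at once.
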